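# Exact A Priori Asymptotics of the Population Risk for Two-layer Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the leading term of the population risk, constant included, for over-parametrized two-layer ReLU networks with path-norm regularization and a linear skip connection. The inputs are uniform on $\mathbb S^d$, the noise has variance $\varsigma^2$, and the target is an arbitrary Barron function. With the best regularization parameter, the excess risk is
$$\Big(C_d\int|\rho|^{\frac{2d}{2d+3}}+o_P(1)\Big)\big(\varsigma^2/n\big)^{\frac{d+3}{2d+3}}.$$
Here $\rho$ is the density of the absolutely continuous part of the target's weight measure, and $C_d>0$ depends only on $d$. Thus the network beats the minimax rate exactly when the weight measure is singular. On every nonlinear target in the space of the associated kernel, the kernel method is better than the network by an unbounded factor.

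## 1. Introduction

The most informative error estimates in numerical analysis are those that give the leading term. For example, the best piecewise linear approximation of a smooth function $f^*$ on an interval, with $m$ free knots, has squared error asymptotic to $c\,m^{-4}(\int|(f^*)''|^{2/5})^5$. Such a formula identifies the feature of the target that the method pays for. It also allows two methods to be compared on a given problem, which upper bounds cannot do.

E, Ma and Wu [7] studied two-layer networks from the viewpoint of a priori error analysis. They bounded the risk of the path-norm regularized model by $\gamma(f^*)/\sqrt n$, up to logarithms, where $\gamma$ is the Barron norm. They then interpreted the network as a kernel method that selects its own kernel. On this basis they argued that it should outperform a fixed kernel when the target's weight distribution is close to singular with respect to the distribution that defines the kernel. Later work found the minimax exponent over the Barron ball. This leaves the question of what the risk is for a given target.

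We answer that question for uniform inputs on the sphere. Our contributions are as follows.

- We prove an exact asymptotic formula for the risk under optimal regularization, for every Barron target. It is a priori, since the target enters through one explicit integral, and it depends on the noise only through its variance. The integral is not a function of the Barron norm, and the singular part of the weight measure does not contribute to it.
- We find the limit of the rescaled risk for every regularization parameter of the critical order.
- We turn the singularity criterion of [7] into an equivalence. We also show that the comparison with the kernel method is reversed on the kernel's own function space.

## 2. Related work

### 2.1. Explicit regularization

Risk bounds for regularized two-layer networks go back to Barron [3], and bounds that allow arbitrary width appear in [2, 7]. Parhi and Nowak [14] and Yang and Zhou [18] showed that path-norm regularization attains the minimax rate $n^{-(d+3)/(2d+3)}$ on the Barron ball, up to logarithms. See [12] for powers of the ReLU. Their lower bounds concern the worst target for each $n$.

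| | risk | lower bound | exact constant |
|---|---|---|---|
| [7] | $\tilde O(n^{-1/2})$ | none | no |
| [14, 18] | $\tilde O(n^{-(d+3)/(2d+3)})$ | worst case | no |
| this paper | leading term | every target and every $\lambda$ | yes |

*Table 1. Comparison of results. The earlier bounds are non-asymptotic and allow more general inputs.*

Petrini, Cagnetta, Vanden-Eijnden and Wyart [15] predicted that feature learning loses to kernel methods on smooth targets on the sphere. They treat noiseless interpolation, and beyond the circle their analysis rests on an ansatz supported by experiments. Corollary 4.4 is a rigorous result of this kind for noisy data.

### 2.2. Exact asymptotics

Sharp learning curves have been derived for networks with quadratic activation in high-dimensional limits [6, 8]. In one variable there is a limit theory for monotone and convex estimators [10, 11] and, recently, for total variation denoising [19]. We know of no exact risk constant for regularized ReLU networks in dimension $d\ge2$.

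Our formula resembles Zador's theorem on quantization [9], in which the singular part of a measure also drops out. The proof borrows three general ideas: reading the risk from the optimal value of a convex problem [4], computing such values by local limits [1], and Peetre's maximal function [16]. The main new steps are a scaling identity that determines the optimal regularization, and a cutoff construction that handles arbitrary sign patterns when the regularization is strong.

## 3. Preliminaries

Fix $d\ge2$, and let $\pi_0$ be the uniform probability measure on the Euclidean unit sphere $\mathbb S^d\subset\mathbb R^{d+1}$. We observe $n$ independent samples
$$y_i=f^*(x_i)+\xi_i,\qquad x_i\sim\pi_0 .$$
The noise is independent of the input. It has a fixed law with mean zero, variance $\varsigma^2>0$ and finite moments of all orders. Put
$$r=\frac{d+3}2,\quad \beta=\frac{d+3}{2d+3},\quad \tau=\frac3{2d+3},\quad q=1-\tau=\frac{2d}{2d+3},\quad L=\Big(\frac n{\varsigma^2}\Big)^{\frac1{2d+3}},$$
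so that $L^{2r}=(n/\varsigma^2)^\beta$.

With $\sigma(t)=\max(t,0)$, the network is
$$f(x;\theta)=\sum_{k=1}^m a_k\sigma(w_k\cdot x)+v\cdot x,\qquad m>n .$$

**Definition 3.1.** For $\lambda>0$, the estimator $\hat f_{n,\lambda}$ is the function given by any global minimizer of
$$J_\lambda(\theta)=\frac1{2n}\sum_{i=1}^n(f(x_i;\theta)-y_i)^2+\lambda\sum_{k=1}^m|a_k|\,|w_k| .$$

Here $|w_k|$ is the Euclidean norm, so the penalty is equivalent to weight decay. The model of [7] uses the $\ell_1$ norm and has no skip connection. The unpenalized linear term follows [13, 14]. All results hold for every choice of minimizers.

We write $\|\cdot\|_p$ for the norm of $L^p(\pi_0)$ and identify a function $g$ with the measure $g\pi_0$. For a measure, $\|\cdot\|_1$ is the total variation, and $\langle g,\nu\rangle=\int g\,d\nu$. Constants $c,C>0$ never depend on $n$.

### 3.1. Barron space

For an even finite signed measure $\mu$ on $\mathbb S^d$, let
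$$T\mu(x)=\int\sigma(w\cdot x)\,d\mu(w)=\frac12\int|w\cdot x|\,d\mu(w).$$
The Barron space $\mathcal B$ consists of the functions $f=T\mu+v\cdot x$. Odd measures would only add linear functions. The representation is unique by (3.2) below, and we put $\gamma(f)=\|\mu\|_1$. For the target we write
$$f^*=T\mu^*+v^*\cdot x,\qquad \mu^*=\rho\,\pi_0+\mu^*_s,\qquad \mu^*_s\perp\pi_0. \tag{3.1}$$

By Carathéodory's theorem, the values of $T\mu$ on the sample are reproduced by $n+1$ neurons with path norm at most $\|\mu\|_1$. Hence $\hat f_{n,\lambda}$ exists, and it minimizes the empirical risk plus $\lambda\gamma(f)$ over all of $\mathcal B$.

**The associated kernel.** Let $\mathcal H$ be the reproducing kernel Hilbert space of $k(x,x')=\int\sigma(w\cdot x)\sigma(w\cdot x')\,d\pi_0(w)$. It consists of the $f\in\mathcal B$ whose measure has a density in $L^2$, and $\gamma(f)\le\|f\|_{\mathcal H}$.

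### 3.2. Spherical harmonics

We use the following standard facts [2, 5]. The operator $T$ multiplies harmonics of even degree $\ell$ by a number $t_\ell$ with
$$|t_\ell|=c\,\big|\Gamma(\tfrac{\ell-1}2)\big|\big/\Gamma(\tfrac{\ell+d+2}2). \tag{3.2}$$
Thus $t_\ell\neq0$, $\ell^r|t_\ell|$ has a positive limit, and $|t_{\ell+2}/t_\ell|=1+O(1/\ell)$. Let $A$ be the multiplier $L^r|t_\ell|$, so that $\|A\nu\|_2=L^r\|T\nu\|_2$.

The *spectrum* of a measure is the set of degrees in its harmonic expansion. Multiplication by a polynomial of degree $k$ moves the spectrum by at most $k$.

Fix a smooth nonincreasing $\varphi$ equal to $1$ on $[0,1]$ and $0$ on $[2,\infty)$. For $KL\ge1$, let $\Pi_K$ be the multiplier $\varphi(\ell/(KL))$. For every $k$, its kernel is bounded by $C_k(KL)^d(1+KL\operatorname{dist}(w,w'))^{-k}$. In particular $\Pi_K$ is uniformly bounded on every $L^p$ and on measures, and $\|f-\Pi_Kf\|_\infty\le C\operatorname{Lip}(f)/(KL)$.

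Let $S_K=\exp(\Delta/(KL)^2)$ be the heat operator, which contracts total variation. By (3.2),
$$\|\Pi_K\nu\|_2+\|S_K\nu\|_2\le CK^r\|A\nu\|_2 . \tag{3.3}$$

## 4. Main results

**Theorem 4.1 (Optimal regularization).** There is a constant $C_d\in(0,\infty)$, depending only on $d$, such that for every $f^*\in\mathcal B$,
$$\Big(\frac n{\varsigma^2}\Big)^{\frac{d+3}{2d+3}}\inf_{\lambda>0}\|\hat f_{n,\lambda}-f^*\|_2^2\ \longrightarrow\ C_d\int_{\mathbb S^d}|\rho|^{\frac{2d}{2d+3}}\,d\pi_0$$
in probability, where $\rho$ is defined by (3.1).

The infimum is taken after the sample is drawn, so the lower bound covers every rule for selecting $\lambda$. The next theorem shows that deterministic choices come arbitrarily close to it.

**Theorem 4.2 (Critical regularization).** There is a function $\Phi:[0,\infty)\times(0,\infty)\to[0,\infty)$, depending only on $d$, with the following property. For every $f^*\in\mathcal B$ and $\Lambda>0$, the choice $\lambda=\Lambda(\varsigma^2/n)^\beta$ gives
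$$(n/\varsigma^2)^\beta\,\|\hat f_{n,\lambda}-f^*\|_2^2\ \longrightarrow\ \int\Phi(|\rho|,\Lambda)\,d\pi_0<\infty$$
in probability. This limit is at least $C_d\int|\rho|^q$, and it tends to $C_d\int|\rho|^q$ as $\Lambda\to\infty$.

The constant $C_d$ is characterized in (5.7). We do not have a closed form for it.

By Jensen's inequality $\int|\rho|^q\le\gamma(f^*)^q$, with equality exactly when $\mu_s^*=0$ and $|\rho|$ is constant. So among fixed targets of a given Barron norm, the constant function is asymptotically as hard as any. In contrast, adding a finite network to the target does not change the leading term, however large its weights are.

### 4.1. Comparison with kernel methods

The first consequence of Theorem 4.1 is immediate.

**Corollary 4.3.** For $f^*\in\mathcal B$, we have $\inf_\lambda\|\hat f_{n,\lambda}-f^*\|_2^2=o_P(n^{-\beta})$ if and only if $\mu^*\perp\pi_0$.

Singular targets include finite networks and all targets whose weights lie in a proper subspace. Kernel methods are known to suffer from the curse of dimensionality already on single neurons [17]. On $\mathcal H$ the comparison goes the other way. Let $\hat f^{\rm ker}_{n,\lambda}$ minimize $\frac1{2n}\sum_i(f(x_i)-y_i)^2+\lambda\|f\|_{\mathcal H}^2$.

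**Corollary 4.4.** For every $f^*\in\mathcal H$ that is not of the form $v\cdot x$,
$$\frac{\inf_\lambda\|\hat f^{\rm ker}_{n,\lambda}-f^*\|_2^2}{\inf_\lambda\|\hat f_{n,\lambda}-f^*\|_2^2}\longrightarrow0\quad\text{in probability.}$$

## 5. Proofs

We write $h=T\nu+v\cdot x$ for a candidate error $f-f^*$. The estimator has measure $\hat\mu$ and error $\hat h$, and $\hat\nu=\hat\mu-\mu^*$. Define
$$Z(h)=\frac{L^{2r}}n\sum_i\xi_ih(x_i),\qquad Q_n(h)=\frac{L^{2r}}n\sum_ih(x_i)^2,\qquad Q(h)=L^{2r}\|h\|_2^2,$$
$$D(\nu)=\|\mu^*+\nu\|_1-\|\mu^*\|_1,\qquad G(w)=\frac{L^{2r}}{2n}\sum_i\xi_i|w\cdot x_i| .$$
Then $Z(T\nu)=\langle G,\nu\rangle$ and $Q(h)=\|A\nu\|_2^2+Q(v\cdot x)$. With $\Lambda=L^{2r}\lambda$, the error $\hat h$ maximizes
$$F(h)-\Lambda D(\nu),\qquad F=Z-\tfrac12Q_n .$$
Our task is to find the limit of $Q(\hat h)$. We use the norms $\|h\|_*=\|\nu\|_1+Q(h)^{1/2}$ and $\|\nu\|_*=\|\nu\|_1+\|A\nu\|_2$.

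### 5.1. Bounding the sampling error

Put $\alpha=1/(10r)$ and $[K]=(2+|\ln K|)^2$.

**Lemma 5.1.** There is a random variable $X$ with $\mathbb EX\le C$ such that, for all $K\in2^{\mathbb Z}$ with $1\le KL\le n^{9/10}$ and all $h\in\mathcal B$,
$$\|A^{-1}\Pi_KG\|_2\le X[K]K^{d/2}, \tag{5.1}$$
$$|\langle G-\Pi_KG,\nu\rangle|\le X[K]K^{-3/2}\|\nu\|_1^{1-\alpha}\big(K^r\|A\nu\|_2\big)^\alpha, \tag{5.2}$$
$$|Z(h)|\le X[K]\big(K^{-3/2}\|\nu\|_1+K^{d/2}Q(h)^{1/2}\big). \tag{5.3}$$

*Proof.* Fix $K$. Each harmonic coefficient of $A^{-1}\Pi_KG$ has variance at most $\varsigma^2L^{2r}/n=L^{-d}$. Hence $\mathbb E\|A^{-1}\Pi_KG\|_2^2\le CK^d$.

For $j\ge0$ let $G_j=(\Pi_{2^{j+1}K}-\Pi_{2^jK})G$ and $t=2^jKL$. The corresponding piece of $|w\cdot x|$ has $L^2$ norm $O(t^{-3/2})$ by (3.2). Its supremum norm is $O(t^{-1})$, because $|w\cdot x|$ is Lipschitz. Rosenthal's inequality with $p=2/\alpha\ge50$ gives
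$$(\mathbb E|G_j(w)|^p)^{1/p}\le CL^{3/2}\big(t^{-3/2}+n^{1/p-1/2}t^{-1}\big)\le C2^{-j}K^{-3/2}. \tag{5.4}$$
We have $\langle G_j,\nu\rangle=\langle G_j,\Pi_{2^{j+2}K}\nu\rangle$. Hölder's inequality, interpolation between $L^1$ and $L^2$, and (3.3) give
$$|\langle G_j,\nu\rangle|\le C2^{j/10}\|G_j\|_p\,\|\nu\|_1^{1-\alpha}(K^r\|A\nu\|_2)^\alpha .$$
Summing over $j$ proves (5.2), with $X[K]$ replaced by a variable $X_K$ of bounded mean.

The supremum of $|Z(v\cdot x)|/Q(v\cdot x)^{1/2}$ has mean at most $CL^{-d/2}\le CK^{d/2}$. Since $r-3/2=d/2$, we can enlarge $X_K$ so that (5.1) and (5.3) hold in the same form. Finally take $X=\sum_KX_K/[K]$. ∎

**Lemma 5.2.** $\Xi_n:=\sup_{\|h\|_*\le1}|Q_n(h)-Q(h)|\to0$ in probability.

*Proof.* These functions are uniformly Lipschitz and satisfy $\|h\|_2\le L^{-r}$. Hence $b_n=\sup_h\|h\|_\infty\to0$. By symmetrization and contraction, $\mathbb E\Xi_n\le Cb_n\,\mathbb E\sup_h|Z(h)|$, where $Z$ is now formed with symmetric noise $\pm\varsigma$. The last expectation is bounded by (5.3) with $K=1$. ∎

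Call a sequence of samples, one for each $n$ in an infinite set, *regular* if $X$ stays bounded and $\Xi_n\to0$ along it. We will add to this definition the conclusions of Proposition 5.5, at rational parameters, and of Lemma 5.9.

These are countably many conditions, each of which holds in probability. So for every $\delta>0$ there are events of probability at least $1-\delta$, for large $n$, such that all sequences drawn from them are regular. It therefore suffices to prove our limits along regular sequences. Constants may now depend on the bound for $X$.

**Lemma 5.3.** Suppose that $X$ stays bounded.

(a) For every $\epsilon>0$ and all large $n$,
$$|Z(h)|\le\epsilon\|\nu\|_1+C_\epsilon Q(h)^{1/2}\quad\text{and}\quad|Z(h)|\le C_\epsilon\|\nu\|_1+\epsilon Q(h)^{1/2}.$$

(b) For dyadic $K\geq1$ and large $n$,
$$|\langle G,\nu-\Pi_K\nu\rangle|+|\langle G,\nu-S_K\nu\rangle|\le\epsilon_K\|\nu\|_*,$$
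where $\epsilon_K\to0$ as $K\to\infty$.

(c) If $\|\nu_n\|_*$ is bounded, then $\nu_n\to0$ weakly and $D(\nu_n)\ge-o(1)$. Moreover $D(S_K\nu_n)\le D(\nu_n)+o(1)$ for fixed $K$.

*Proof.* Part (a) is (5.3) with $K$ large or small.

The first term in (b) is controlled by (5.2). For the second, split $G$ at a dyadic $K'\ge1$. By (5.1) and (5.2), the term is at most
$$CX[K']\big(K'^{d/2}(K'/K)^2+K'^{-1}\big)\|\nu\|_* .$$
Let $K'$ grow slowly with $K$.

In (c), each harmonic coefficient of $\nu_n$ is $O(L^{-r})$ and the total variation is bounded. This gives weak convergence, and $D(\nu_n)\ge-o(1)$ follows by lower semicontinuity. Put $g=S_K\nu_n$. Then
$$\|\mu^*+\nu_n\|_1\ge\|S_K\mu^*+g\|_1\ge\|\rho+g+S_K\mu_s^*\|_1-o(1).$$
The functions $\rho+g$ are uniformly integrable by (3.3). Also $S_K\mu^*_s\to0$ in measure, while $\|S_K\mu^*_s\|_1\to\|\mu^*_s\|_1$. Using $|a+b|\ge|a|+|b|-2\min(|a|,|b|)$, we bound the right side below by
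$$\|\rho+g\|_1+\|\mu^*_s\|_1-o(1)=\|\mu^*+g\|_1-o(1).\qquad∎$$

### 5.2. The limit of the optimal value

We put a weight $s>0$ on the quadratic term, so that the risk can be recovered by differentiating in $s$. Let
$$\hat V_n(\Lambda,s)=\sup_h\Big\{Z(h)-\frac s2Q_n(h)-\Lambda D(\nu)\Big\},$$
$$V_n(\Lambda,s)=\sup_\nu\Big\{\langle G,\nu\rangle-\frac s2\|A\nu\|_2^2-\Lambda D(\nu)\Big\}.$$

**Lemma 5.4.** Let $(\Lambda,s)$ range over a compact rectangle in $(0,\infty)^2$. Along a regular sequence, both objectives are eventually at most $-1$ outside a fixed $\|\cdot\|_*$-ball. The functions $V_n$ and $\hat V_n$ are uniformly Lipschitz, and $\hat V_n-V_n\to0$ uniformly.

*Proof.* We have $D(\nu)\ge\|\nu\|_1-2\|\mu^*\|_1$. Together with Lemma 5.3(a), this shows that $Z-\frac s2Q-\Lambda D\le-2$ when $\|h\|_*\ge M$, for a fixed $M$.

On the ball of radius $M$, replacing $Q$ by $Q_n$ changes the objective by $o(1)$. The empirical objective is concave and vanishes at zero, so the bound $-1$ extends from the boundary of this ball to its exterior. Inside the ball $Z(v\cdot x)=o(1)$, by the second inequality of Lemma 5.3(a). All claims follow. ∎

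**Proposition 5.5.** There is a function $\psi(t,\Lambda,s)$, depending only on $d$ and $2\Lambda$-Lipschitz in $t\in\mathbb R$, such that for every target and every admissible noise law,
$$V_n(\Lambda,s)\longrightarrow\Psi(\Lambda,s):=\int\psi(\rho(w),\Lambda,s)\,d\pi_0(w)\quad\text{in probability.}$$

The proof is in Appendix A. After smoothing the penalty, we find the maximizer by a contraction. The iterates at a point essentially depend only on the field $G$ within distance $O(1/L)$, so a law of large numbers applies.

**Proposition 5.6.** The function $\psi$ is nonnegative, even in $t$, convex in $s$ and nonincreasing in $\Lambda$. It satisfies
$$\psi(t,\Lambda,s)=s^{-\tau}\psi(t,s^\tau\Lambda,1). \tag{5.5}$$
There is $\psi_\infty\in(0,\infty)$ such that
$$\lim_{\Lambda\to\infty}\Psi(\Lambda,s)=s^{-\tau}\Psi_\infty,\qquad\Psi_\infty:=\psi_\infty\int|\rho|^q\,d\pi_0 . \tag{5.6}$$

*Proof.* The number $\psi(t,\Lambda,s)$ is the limit of $V_n$ for $\mu^*=t\pi_0$. Nonnegativity and convexity are clear from the definition of $V_n$. Evenness follows by replacing $\xi$ with $-\xi$. Monotonicity follows from Lemmas 5.4 and 5.3(c).

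Replace $\xi$ by $a^{-d-3/2}\xi$. Then $L,G,A$ become $aL,\ a^{3/2}G,\ a^rA$. The limit does not depend on the noise law, so
$$\psi(t,\Lambda,s)=a^{3/2}\psi(t,a^{-3/2}\Lambda,a^{d+3/2}s).$$
The choice $a^{d+3/2}=1/s$ gives (5.5).

The substitution $\nu\mapsto a\nu$ gives $\psi(at,\Lambda,1)=a\psi(t,\Lambda,a)$. Letting $\Lambda\to\infty$ and using (5.5), we get $\psi(at,\infty,1)=a^q\psi(t,\infty,1)$ for all $a>0$. Thus $\psi(t,\infty,1)=\psi_\infty|t|^q$, including at $t=0$. Dominated convergence gives (5.6).

It remains to show that $\psi_\infty>0$. Take $\mu^*=\pi_0$ and $G'=(\Pi_2-\Pi_1)G$. We have $\mathbb EG'(w)^2\ge c$ by (3.2), and $\mathbb EG'(w)^4\le C$ by (5.4). By the Hölder and Paley–Zygmund inequalities, $\|G'\|_1\ge c$ with probability at least $c$.

For a small constant $a>0$, put $g=a(\Pi_2-\Pi_1)\operatorname{sgn}G'$. Then $|g|\le1$ and $\int g=0$, so $D(g)=0$. Also $\|Ag\|_2\le Ca$ and $\langle G,g\rangle=a\|G'\|_1$. Hence $\psi(1,\Lambda,1)\ge ca-Ca^2>0$, uniformly in $\Lambda$. ∎

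We can now define
$$C_d=2\tau\psi_\infty=\frac6{2d+3}\lim_{\Lambda\to\infty}\psi(1,\Lambda,1). \tag{5.7}$$

### 5.3. Proof for critical regularization

*Proof of Theorem 4.2.* We allow $\Lambda_n\to\Lambda\in(0,\infty)$ along a regular sequence. Since $\hat h$ is a maximizer and $D$ is convex,
$$F(h)-\Lambda_nD(\nu)\le\hat V_n(\Lambda_n,1)-\tfrac12Q_n(h-\hat h)\qquad\text{for all }h.$$
For $s>1$ we have $Q_n(h-\hat h)+(s-1)Q_n(h)\ge\frac{s-1}sQ_n(\hat h)$. This gives the first inequality below, and testing $\hat V_n(\Lambda_n,s)$ with $\hat h$ gives the second:
$$\frac{s-1}{2s}Q_n(\hat h)\le\hat V_n(\Lambda_n,1)-\hat V_n(\Lambda_n,s)\le\frac{s-1}2Q_n(\hat h).$$

Put $\Phi_s(t,\Lambda)=2(\psi(t,\Lambda,1)-\psi(t,\Lambda,s))/(s-1)$. By Lemma 5.4 and Proposition 5.5, every limit point of $Q(\hat h)$ lies between $\int\Phi_s(\rho,\Lambda)$ and $s\int\Phi_s(\rho,\Lambda)$. By convexity, $\Phi_s$ increases to a limit $\Phi$ as $s\downarrow1$. Therefore
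$$Q(\hat h)\to\int\Phi(|\rho|,\Lambda)\le s\int\Phi_s(\rho,\Lambda)<\infty .$$

By (5.5) and monotonicity, $\Psi(\Lambda,s)\le s^{-\tau}\Psi(\Lambda,1)$. Hence
$$\int\Phi(|\rho|,\Lambda)\ge2\tau\Psi(\Lambda,1)\ge2\tau\Psi_\infty .$$
On the other hand, (5.6) gives
$$\limsup_{\Lambda\to\infty}\int\Phi(|\rho|,\Lambda)\le2s\,\frac{1-s^{-\tau}}{s-1}\,\Psi_\infty .$$
Let $s\downarrow1$, and recall that $2\tau\Psi_\infty=C_d\int|\rho|^q$. ∎

### 5.4. Proof for strong regularization

When $\Lambda_n\to\infty$, an error of size $o(1)$ in the penalty can no longer be ignored. We therefore work with the optimality conditions.

**Proposition 5.7.** If $\Lambda=\Lambda_n\to\infty$ along a regular sequence, then $\liminf Q(\hat h)\ge2\tau\Psi_\infty$.

After passing to a subsequence, we may assume that $Q(\hat h)$ has a finite limit. Since $\Lambda D(\hat\nu)\le Z(\hat h)\le C\|\hat h\|_*$ and $D(\hat\nu)\ge\|\hat\nu\|_1-2\|\mu^*\|_1$, the norm $\|\hat h\|_*$ is bounded. Put
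$$H(w)=G(w)-\frac{L^{2r}}{2n}\sum_i\hat h(x_i)|w\cdot x_i| .$$
Write $\mu_\pm$ for the positive and negative parts of a measure. The optimality conditions are
$$|H|\le\Lambda,\qquad H=\pm\Lambda\ \text{ on }\operatorname{supp}\hat\mu_\pm . \tag{5.8}$$
By Lemma 5.2 and polarization, uniformly in $\nu$,
$$\langle H,\nu\rangle=\langle G,\nu\rangle-\langle A\hat\nu,A\nu\rangle+o(1)\|\nu\|_* . \tag{5.9}$$

The next lemma, proved in Appendix B, says that $|H|$ stays within a bounded distance of $\Lambda$ on most of $\{\rho\ne0\}$.

**Lemma 5.8.** For every $\eta>0$ there are a constant $C_\eta$ and compact sets $E_\pm$, with $\mu^*_\mp(E_\pm)=0$, such that the following holds. For every small $\kappa>0$ and all large $n$, there are even polynomials $\chi_\pm\ge0$ of degree at most $\kappa L$ with
$$\chi:=\chi_++\chi_-\le1,\qquad\int_{\rho\ne0}(1-\chi)\le\eta,\qquad0\le u_\pm:=\chi_\pm(\Lambda\mp H)\le C_\eta\kappa^{-r}.$$
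Moreover, as $n\to\infty$, $u_\pm\to0$ uniformly outside each neighborhood of $E_\pm$.

*Proof of Proposition 5.7.*

**Step 1: a competitor.** Fix $\delta>0$. We claim that there are even functions $g=g_n$ with
$$\|g\|_2+\|Ag\|_2\le C,\qquad D(g)\to0,\qquad\langle G,g\rangle-\tfrac12\|Ag\|_2^2\ge\Psi_\infty-\delta-o(1). \tag{5.10}$$

For fixed $\Lambda'\ge1$, take $\nu_n$ attaining $V_n(\Lambda',1)$ up to $o(1)$. These measures satisfy $D(\nu_n)\ge-o(1)$, so their objective at parameters $(1,1)$ is at least $-o(1)$. By Lemma 5.4 they eventually lie in a ball independent of $\Lambda'$. It follows that $D(\nu_n)\le C/\Lambda'$.

A diagonal choice gives a $\|\cdot\|_*$-bounded sequence with $D(\nu_n)\to0$ and $\langle G,\nu_n\rangle-\frac12\|A\nu_n\|_2^2\ge\Psi_\infty-o(1)$. By Lemma 5.3 and (3.3), $g=S_{K_0}\nu_n$ satisfies (5.10) for a large fixed $K_0$.

We record two consequences. First, $g\to0$ weakly in $L^2$, so
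$$\int_{\rho=0}|g|\le D(g)-\int\operatorname{sgn}(\rho)\,g\to0 .$$
Second, $\mu^*+g\to\mu^*$ weakly and the total variations converge. Hence $(\mu^*+g)_\pm\to\mu^*_\pm$ weakly.

**Step 2: separating frequencies.** Let $e_n$ be the measure that places at $\ell/L$ the sum of the squared norms of the degree-$\ell$ components of $A\hat\nu$ and $Ag$. Along a subsequence, $e_n$ converges vaguely on $[0,\infty)$ to a finite measure $e$. Put $\omega(t)=e((0,t])^{1/2}$, which tends to zero with $t$. By (3.2),
$$\limsup_n\big(\|\Pi_K\hat\nu\|_2+\|\Pi_Kg\|_2\big)\le C\Big(\int_{[0,2K]}t^{2r}de(t)\Big)^{1/2}\le CK^r\omega(2K). \tag{5.11}$$

Take $\chi_\pm$ from Lemma 5.8. Let $K=R\kappa$ with $R\ge8$, and write $\nu^{\rm hi}=\nu-\Pi_K\nu$. We denote by $\mathfrak o$ any quantity that tends to zero when $n\to\infty$, $\kappa\to0$, $R\to\infty$ and $\eta\to0$, in this order. We will use the estimate
$$\|A(\chi\nu^{\rm hi})-\chi A\nu^{\rm hi}\|_2\le\frac CR\|A\nu\|_2 . \tag{5.12}$$

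To prove it, split the spectrum of $\nu^{\rm hi}$ into blocks of length $\lceil\kappa L\rceil$. Multiplication by $\chi$ is a contraction of $L^2$ that sends each block into itself and its two neighbors. On these three blocks, the eigenvalues of $A$ are constant up to a factor $1+O(1/R)$. This proves (5.12) for one block. The spectra of the errors from different blocks have bounded overlap, so the estimates add in squares.

**Step 3: a local variational inequality.** Let $\zeta=g-\hat\nu=(\mu^*+g)-\hat\mu$ and
$$u=u_+-u_-=\Lambda(\chi_+-\chi_-)-\chi H .$$
By (5.8), $\langle u,\hat\mu\rangle\le0$. The functions $u_\pm$ are bounded and vanish asymptotically away from $E_\pm$, and $\mu^*_\mp(E_\pm)=0$. Step 1 therefore gives $\langle u_\pm,(\mu^*+g)_\mp\rangle\to0$. Consequently $\langle u,\zeta\rangle\ge-o(1)$.

By (5.11),
$$|\langle u,\Pi_K\zeta\rangle|\le CC_\eta R^r\omega(2R\kappa)+o(1)=\mathfrak o .$$
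The polynomials $\chi_\pm$ are orthogonal to $\zeta^{\rm hi}$. Hence $\Lambda$ drops out of $\langle u,\zeta^{\rm hi}\rangle$, and we obtain $\langle H,\chi\zeta^{\rm hi}\rangle\le\mathfrak o$. By (5.12), $\|\chi\zeta^{\rm hi}\|_*$ is bounded, and (5.9) gives
$$\langle G,\chi\zeta^{\rm hi}\rangle\le\langle A\hat\nu,\chi A\zeta^{\rm hi}\rangle+\mathfrak o .$$
The spectrum of $\chi A\zeta^{\rm hi}$ lies above $KL/2$. So we may replace $A\hat\nu$ by $A\hat\nu^{\rm hi}$, at a cost of $C\omega(2K)+o(1)$.

Set $\nu'=\chi\hat\nu^{\rm hi}$, $g'=\chi g^{\rm hi}$, $\hat z=A\hat\nu^{\rm hi}$ and $z=Ag^{\rm hi}$. Pointwise,
$$\chi\hat z(z-\hat z)\le\tfrac12z^2-\tfrac12\chi^2\hat z^2 .$$
Using (5.12) once more, we find
$$\langle G,\nu'\rangle-\tfrac12\|A\nu'\|_2^2\ge\langle G,g'\rangle-\tfrac12\|Ag\|_2^2-\mathfrak o .$$
The norm $\|A(g-g')\|_2$ is bounded. By Step 1, Lemma 5.8 and (5.11),
$$\|g-g'\|_1\le\int(1-\chi)|g|+\|\Pi_Kg\|_2=\mathfrak o .$$
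Lemma 5.3(a) now gives $\langle G,g-g'\rangle=\mathfrak o$. Thus
$$\langle G,\nu'\rangle-\tfrac12\|A\nu'\|_2^2\ge\Psi_\infty-\delta-\mathfrak o . \tag{5.13}$$

**Step 4: the penalty of $\nu'$.** On $\operatorname{supp}\hat\mu_\mp$ we have $\chi_\pm=u_\pm/(2\Lambda)\to0$. Hence $\int\chi\,d|\hat\mu|=\langle\chi_+-\chi_-,\hat\mu\rangle+o(1)$. Since $\mu^*+\chi\hat\nu=(1-\chi)\mu^*+\chi\hat\mu$,
$$D(\chi\hat\nu)\le\int\chi\,d|\hat\mu|-\int\chi\,d|\mu^*|\le\langle\chi_+-\chi_-,\Pi_K\hat\nu\rangle+o(1).$$
It follows that $D(\nu')\le2\|\Pi_K\hat\nu\|_2+o(1)=\mathfrak o$.

For fixed $\Lambda'$ and $s>1$, testing $V_n(\Lambda',s)$ with $\nu'$ gives
$$\langle G,\nu'\rangle-\tfrac s2\|A\nu'\|_2^2\le\Psi(\Lambda',s)+\mathfrak o .$$
Subtract this from (5.13), and use $\|A\nu'\|_2^2\le Q(\hat h)+\mathfrak o$. The result is
$$\frac{s-1}2\lim Q(\hat h)\ge\Psi_\infty-\delta-\Psi(\Lambda',s).$$
Let $\delta\to0$ and $\Lambda'\to\infty$, apply (5.6), and let $s\downarrow1$. ∎

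### 5.5. Proof for weak regularization

We must also exclude the possibility that the network fits the noise harmlessly when $\lambda$ is very small. The following lemma is proved in Appendix C.

**Lemma 5.9.** (a) With probability tending to one, for every dyadic $K\ge1$ with $(KL)^d\le n$ there is $h\in\mathcal B$ with $\|\nu\|_1\le CK^{d+3/2}$ and $F(h)\ge cK^d$.

(b) There is $h\in\mathcal B$ with $h(x_i)=\xi_i$ for all $i$ and $\|\nu\|_1=O_P(n^{(2d+9)/(4d)})$.

**Proposition 5.10.** If $\Lambda_n\to0$ along a regular sequence, then $Q(\hat h)\to\infty$.

*Proof.* Suppose that $Q(\hat h)$ is bounded along a subsequence, and let $B=\|\hat\mu\|_1$. Part (a) of Lemma 5.9 gives $F(\hat h)\ge cK^d-o(1)$ for every fixed $K$. Since $F(\hat h)\le C\|\hat h\|_*$, we have $B\to\infty$. Comparison with the interpolant in part (b) gives $B\le Cn^{(2d+9)/(4d)}$.

The estimator maximizes $F$ among functions with $\gamma(f)\le B$. So part (a), with the largest admissible $K$, gives
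$$F(\hat h)\ge c\min(B^q,n^\beta).$$
Now apply (5.3) with $K\asymp B^{1/r}$. This is allowed because $KL\le Cn^{4/5}$ when $d\ge2$. We obtain
$$F(\hat h)\le C(\ln B)^2B^{d/(d+3)}\le C(\ln n)^2\,n^{(2d+9)/(4d+12)}.$$
These bounds are incompatible, since $q>d/(d+3)$ and $\beta>(2d+9)/(4d+12)$. The latter inequality is $4(d+3)^2>(2d+3)(2d+9)$. ∎

### 5.6. Proof of the main results

*Proof of Theorem 4.1.* Fix a regular sequence. Section 5.3, with $\Lambda$ large, gives $\limsup\inf_\lambda Q(\hat h)\le2\tau\Psi_\infty$.

Conversely, take any parameters $\Lambda_n$ and any minimizers. Every subsequence has a further subsequence on which $\Lambda_n$ converges in $[0,\infty]$. According to the limit, Proposition 5.10, Section 5.3 or Proposition 5.7 gives $\liminf Q(\hat h)\ge2\tau\Psi_\infty$. ∎

*Proof of Corollary 4.4.* Here $\rho\ne0$, so by Theorem 4.1 it suffices to show that the numerator is $o_P(n^{-\beta})$. For fixed $\Lambda$, the error $h$ of the kernel estimator maximizes
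$$F(h)-\Lambda\|h\|_{\mathcal H}^2-2\Lambda\langle f^*,h\rangle_{\mathcal H}.$$
Since $\|\nu\|_1\le\|h\|_{\mathcal H}$, the argument of Lemma 5.4 shows that $\|h\|_{\mathcal H}+Q(h)^{1/2}$ is bounded. Thus $h\to0$ weakly in $\mathcal H$. Comparing with $h=0$ and using Lemma 5.3(a), we get
$$\tfrac12Q(h)+\Lambda\|h\|_{\mathcal H}^2\le\epsilon Q(h)^{1/2}+C_\epsilon\|h\|_{\mathcal H}+o(1).$$
Hence $Q(h)\le4\epsilon^2+C_\epsilon^2/\Lambda+o(1)$. Let $\Lambda\to\infty$ and then $\epsilon\to0$. ∎

## 6. Conclusion

We have found the leading term of the population risk of the regularized two-layer network for every Barron target. The Barron norm bounds this term, but the quantity that determines it is $\int|\rho|^{2d/(2d+3)}$. At leading order, the adaptivity of the network consists in learning the singular part of the weight measure at no cost.

The results concern global minimizers, uniform inputs and a fixed target in fixed dimension. We have no rate for the remainder, so they do not replace the finite-sample estimates of [7] when $d$ is large. It remains open to find the leading term for general input distributions, and the true order of the risk for a general singular target.

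## Appendix A. Proof of Proposition 5.5

Fix $\Lambda$ and $s$. We use the following elementary fact twice. Suppose that $U_n^\epsilon\to u^\epsilon$ in probability, with $u^\epsilon$ constant, and that
$$\lim_{\epsilon\to0}\limsup_n\mathbb P(|U_n-U_n^\epsilon|>\delta)=0\quad\text{for all }\delta>0 .$$
Then $u^\epsilon$ has a limit, and $U_n$ converges to it in probability.

**Step 1: smoothing the penalty.** For small dyadic $\epsilon$, let $W=A^{-1}\Pi_{1/\epsilon}G$ and
$$P(t,u)=\Lambda\Big(\sqrt{(t+u)^2+\epsilon^2}-\sqrt{t^2+\epsilon^2}\Big)+\frac\epsilon2u^2 .$$
Define, with the supremum over even $g\in L^2$,
$$V_n^\epsilon=\sup_g\Big\{\langle W,Ag\rangle-\frac s2\|Ag\|_2^2-\int P(\rho,g)\,d\pi_0\Big\}.$$
The integral differs from $\Lambda D(g)+\frac\epsilon2\|g\|_2^2$ by at most $\Lambda\epsilon$, and $\langle W,Ag\rangle=\langle G,\Pi_{1/\epsilon}g\rangle$.

Work on an event $X\le M$. As in Lemma 5.4, the suprema defining $V_n$ and $V_n^\epsilon$ can be restricted to a $\|\cdot\|_*$-ball independent of $\epsilon$. Lemma 5.3(b) gives
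$$V_n^\epsilon\le V_n+C\epsilon_{1/\epsilon}+\Lambda\epsilon .$$
Testing $V_n^\epsilon$ with $g=S_K\nu$, and using Lemma 5.3(b), (c) and (3.3), gives
$$V_n^\epsilon\ge V_n-C(\epsilon_K+\epsilon_{1/\epsilon}+\epsilon K^{2r})-o(1).$$
So $V_n^\epsilon$ approximates $V_n$ in the sense stated above.

Note that $V_n^\epsilon$ is $2\Lambda$-Lipschitz as a function of $\rho\in L^1$. It therefore suffices to prove, for continuous even $\rho$, that
$$V_n^\epsilon\to\int\psi^\epsilon(\rho)\,d\pi_0\quad\text{in probability}, \tag{A.1}$$
with $\psi^\epsilon$ independent of the noise law. Indeed, $\psi^\epsilon$ is then $2\Lambda$-Lipschitz, and (A.1) extends to even $\rho\in L^1$. Constant densities show that $\psi^\epsilon$ converges pointwise to some $\psi$. Dominated convergence then proves the proposition.

**Step 2: a local iteration.** Let $b=\epsilon+\Lambda/\epsilon$, so that $\epsilon\le\partial_u^2P\le b$. Put
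$$\Gamma(t,u)=bu-\partial_uP(t,u),\qquad M_j=A^j(sA^2+b)^{-1},\quad j=0,1,2 .$$
The maximizer $g$ satisfies
$$g=M_1W+M_0\Gamma(\rho,g),\qquad Ag=M_2W+M_1\Gamma(\rho,g). \tag{A.2}$$
The first right side is a contraction of $L^2$ in $g$, with ratio $1-\epsilon/b$. Also $|\Gamma(t,0)|\le\Lambda$.

By (3.2), the eigenvalues of $M_j$ are $m_j(\ell/L)+o(1)$, uniformly in even $\ell$, where $m_j$ is continuous on $[0,\infty]$.

If $k$ is a smooth, compactly supported radial function on $\mathbb R^d$, the operator with kernel $L^dk(L\operatorname{dist}(w,w'))$ has eigenvalues $c\,\hat k(\ell/L)+o(1)$, uniformly in $\ell$. For $\ell=O(L)$ this follows from the Funk–Hecke and Mehler–Heine formulas. For larger $\ell$ both terms are $O(L^2/\ell^2)$, because the Laplacian of the kernel has $L^1$ norm $O(L^2)$.

The Fourier transforms $\hat k$ are dense in $C_0[0,\infty)$. So each $M_j$ can be approximated in operator norm, to any fixed accuracy for large $n$, by a multiple of the identity plus one of these kernel operators.

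Make these replacements in (A.2). Iterate the first equation finitely many times from zero, and insert the result into the second. This gives approximations $g'$ of $g$ and $z'$ of $Ag$. Their $L^2$ errors are an arbitrarily small multiple of $1+\|W\|_2$, uniformly in $\rho$. Set
$$Y_n=Wz'-\frac s2z'^2-P(\rho,g').$$
Since $\mathbb E\|W\|_2^2\le C$, for any $\delta>0$ we can arrange that
$$\mathbb E\Big|V_n^\epsilon-\int Y_n\,d\pi_0\Big|\le\delta \tag{A.3}$$
for all $\rho$ and all large $n$.

For some fixed $R$, the value $Y_n(w)$ depends only on the restrictions of $W$ and $\rho$ to the ball $B(w,R/L)$. Moreover $|Y_n(w)|\le C(1+\sup_{B(w,R/L)}|W|^2)$.

**Step 3: a law of large numbers.** Let $N_\ell$ be the dimension of the harmonics of degree $\ell$. Let $\mathsf P_\ell$ be the Gegenbauer polynomial normalized by $\mathsf P_\ell(1)=1$. We have $W(w)=\sum_i\xi_i\phi_n(w\cdot x_i)$ for a polynomial $\phi_n$ of degree $O(L)$, and
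$$\mathbb EW(w)W(w')=L^{-d}\sum_{\ell\ \rm even}\varphi(\epsilon\ell/L)^2N_\ell\,\mathsf P_\ell(w\cdot w').$$
By the Mehler–Heine formula, this Riemann sum converges whenever $L\operatorname{dist}(w,w')$ converges. It tends to zero if $w\cdot w'$ stays away from $\pm1$, since then $\mathsf P_\ell(w\cdot w')\to0$.

Also $\|\phi_n\|_\infty^2\le CL^d\|\phi_n\|_2^2\le CL^d/n\to0$. Hence Lyapunov's condition holds and $\mathbb EW(w)^4\le C$. Rotation invariance, Bernstein's inequality in $L^4$ and the Sobolev embedding on a ball give
$$\mathbb E\sup_{B(w,R/L)}\big(|W|+L^{-1}|\nabla W|\big)^4\le C .$$

It follows that $z\mapsto W(\exp_w(z/L))$ converges in law, as a continuous function on $\{|z|\le R\}$, to a stationary isotropic Gaussian field. The law of this field depends on neither $w$ nor the noise. For $w'\ne\pm w$, the fields at $w$ and $w'$ converge jointly to independent copies.

In these coordinates, $L\operatorname{dist}$ tends to the Euclidean distance, $L^d\pi_0$ to a multiple of Lebesgue measure, and $\rho$ to the constant $\rho(w)$. So, up to $o_P(1)$, $Y_n(w)$ is a continuous functional of the rescaled field, and the functional is determined by $\rho(w)$. Thus $Y_n(w)$ and $Y_n(w')$ converge jointly to independent variables. Their means have the form $\psi_\delta(\rho(w))$ and $\psi_\delta(\rho(w'))$.

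The variables $Y_n(w)$ have uniformly bounded second moments. Truncating them, and computing the mean and variance of the integral by dominated convergence, gives
$$\int Y_n\,d\pi_0\to\int\psi_\delta(\rho)\,d\pi_0\quad\text{in probability.}$$
Applied to constant $\rho$, (A.3) shows that $\psi_\delta$ converges uniformly as $\delta\to0$. Call the limit $\psi^\epsilon$. Applied to continuous $\rho$, (A.3) then gives (A.1). ∎

## Appendix B. Proof of Lemma 5.8

The idea is that $H$ is locally close to a polynomial, and equals $\pm\Lambda$ on a set dense enough to determine that polynomial. Let $\kappa\le1$, $t=\kappa L$ and $k=\lceil r\rceil$. The constants below do not depend on $\kappa$.

**Step 1: a maximal function.** Define
$$f^\sharp(w)=\sup_{w'}|f(w')|\,(1+t\operatorname{dist}(w,w'))^{-d}.$$
If $p$ is a polynomial of degree at most $at$, with $a\ge1$, then
$$\|p^\sharp\|_2\le Ca^{d/2}\|p\|_2 . \tag{B.1}$$
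Indeed, $p=\Pi_{a\kappa}p$. The kernel bound, the Cauchy–Schwarz inequality and the triangle inequality give
$$p^\sharp(w)^2\le C(at)^d\int p(w')^2(1+t\operatorname{dist}(w,w'))^{-2d}\,d\pi_0(w'),$$
and we integrate in $w$.

**Step 2: polynomial approximation of $H$.** By (5.9) and (5.3), $|\langle H,\nu\rangle|\le C(\|\nu\|_1+\|A\nu\|_2)$. The Hahn–Banach theorem on $L^1\oplus L^2$ gives $H=H_0+AH_1$, with $H_0,H_1$ even and $\|H_0\|_\infty+\|H_1\|_2\le C$.

Put $b=\Pi_\kappa AH_1$. The pieces $(\Pi_{2^{j+1}\kappa}-\Pi_{2^j\kappa})AH_1$ have $L^2$ norm at most $C(2^j\kappa)^{-r}$. Since $r>d/2$, their sum converges uniformly, and (B.1) gives $\|(H-b)^\sharp\|_2\le C\kappa^{-r}$.

Let $Y$ range over products of $k$ rotation fields $w_i\partial_j-w_j\partial_i$. Each $Y$ preserves the harmonics of degree $\ell$ and has norm $O(\ell^k)$ on them. As $k\ge r$, we get $t^{-k}\|Yb\|_2\le C\kappa^{-r}$. Hence the even function
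$$U=(H-b)^\sharp+t^{-k}\sum_Y(Yb)^\sharp$$
satisfies $\|U\|_2\le C\kappa^{-r}$.

Apply Taylor's theorem to $b$ along geodesics, which are orbits of rotations. For each $w$ this gives a polynomial $p_w$ on $\mathbb R^d$, of degree less than $k$, such that
$$|H(\exp_w(z/t))-p_w(z)|\le CU(w)(1+|z|)^{k+d},\qquad|z|\le\pi t . \tag{B.2}$$

**Step 3: density of the active neurons.** By equivalence of norms in finite dimension, there is $\delta_0=\delta_0(d)\in(0,1/4)$ with the following property. If a set $\mathcal Z\subset\{|z|\le2\}$ comes within $2\delta_0$ of every point of the unit ball, then every polynomial $p$ of degree less than $k$ satisfies
$$|p(z)|\le C(1+|z|)^k\sup_{\mathcal Z}|p|\qquad\text{for all }z. \tag{B.3}$$

Let $\Theta$ be convolution with a rescaled smooth nonnegative bump of radius $\delta_0/t$ and integral one. Its eigenvalues are $O((1+\ell/t)^{-j})$ for every $j$. Decomposing $\hat\nu$ dyadically, and using (3.3) and (B.1), we get $\|(\Theta\hat\nu)^\sharp\|_2\le C\kappa^r$. By Lebesgue's differentiation theorem, for almost every $w$,
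$$\sup_{B(w,1/t)}|\Theta\mu^*-\rho(w)|\to0 .$$

Choose $a>0$ and symmetric compact sets $E_\pm\subset\{\pm\rho\ge a\}$ with $|\mu_s^*|(E_\pm)=0$, such that $E_+\cup E_-$ covers $\{\rho\ne0\}$ up to measure $\eta/4$. Define the symmetric sets
$$\Omega_\pm=\big\{w\in E_\pm:\ U(w)\le M\kappa^{-r}\ \text{ and }\ \pm\Theta\hat\mu>0\text{ on }B(w,1/t)\big\}.$$
Chebyshev's inequality gives
$$\pi_0(E_\pm\setminus\Omega_\pm)\le CM^{-2}+Ca^{-2}\kappa^{2r}+o(1).$$
This is at most $\eta/4$ when $M=M(\eta)$ is large, $\kappa$ is small and $n$ is large.

Let $w\in\Omega_\pm$. Every ball of radius $\delta_0/t$ centered in $B(w,1/t)$ meets $\operatorname{supp}\hat\mu_\pm$, where $H=\pm\Lambda$. By (B.2), $|\Lambda\mp p_w|\le CU(w)$ at these points. Applying (B.3) to $\Lambda\mp p_w$, and then (B.2) again, we obtain for all $w'$
$$0\le\Lambda\mp H(w')\le C_\eta\kappa^{-r}(1+t\operatorname{dist}(w,w'))^{k+d}. \tag{B.4}$$

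**Step 4: the cutoffs.** Let $\mathcal J$ be convolution with a Jackson kernel of high order [5]. This is a nonnegative zonal polynomial of degree at most $t$ and integral one, bounded by $Ct^d(1+t\operatorname{dist}(w,w'))^{-k-2d-1}$. Set $\chi_\pm=\mathcal J\mathbf 1_{\Omega_\pm}$.

These polynomials are even and nonnegative, and their sum is at most one. Since $\mathcal J$ is self-adjoint and $\mathcal J\mathbf 1_{\rho\ne0}\to\mathbf 1_{\rho\ne0}$ in $L^1$, we have $\int_{\rho\ne0}(1-\chi)\le3\eta/4+o(1)$. Finally, (B.4) gives
$$u_\pm(w')\le C_\eta\kappa^{-r}\int_{E_\pm}t^d(1+t\operatorname{dist}(w,w'))^{-d-1}\,d\pi_0(w).$$
The integral is bounded, and it tends to zero uniformly outside any neighborhood of $E_\pm$. ∎

## Appendix C. Proof of Lemma 5.9

Consider even bumps $\phi_j(x)=\varphi(2\operatorname{dist}(x,\{\pm z_j\})/\delta_j)$, with $\delta_j\le1$ and disjoint supports. For even integers $k\ge0$,
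$$\Big\|\sum_jc_j\phi_j\Big\|_{H^k}^2\le C\sum_jc_j^2\delta_j^{d-2k}.$$
By interpolation, the same bound holds for the Sobolev exponent $k=r$. In view of (3.2), $\sum_jc_j\phi_j=T\nu$ with
$$\|\nu\|_1^2\le\|\nu\|_2^2\le C\sum_jc_j^2\delta_j^{-3}. \tag{C.1}$$

(a) Take $N\asymp(KL)^d$ bumps with $\delta_j=1/(KL)$, and let $U_j=\sum_i\xi_i\phi_j(x_i)$. Since $N\le Cn$, we have $\mathbb EU_j^2\asymp n/N$ and $\mathbb EU_j^4\le C(n/N)^2$. Hence $\mathbb E|U_j|\ge c\sqrt{n/N}$.

By the Efron–Stein inequality, $\sum_j|U_j|$ has variance at most $Cn$. So $\sum_j|U_j|\ge c\sqrt{nN}$, except with probability $C/N$. The sum of these probabilities over dyadic $K$ is $O(L^{-d})$.

Put $h=a\sum_j\operatorname{sgn}(U_j)\phi_j$ with $a=c\sqrt{N/n}$. Then
$$F(h)\ge L^{2r}\big(ca\sqrt{N/n}-a^2/2\big)\asymp K^d,$$
and (C.1) gives $\|\nu\|_1^2\le C(KL)^{2d+3}/n\le CK^{2d+3}$.

(b) Take $z_i=x_i$ and $c_i=\xi_i$. Let $\delta_i$ be one third of the distance from $x_i$ to $\{\pm x_j:j\ne i\}$, so that $\mathbb P(\delta_i\le t)\le Cnt^d$. Since $3q<d$ for $d\ge2$, we have $\mathbb E\delta_i^{-3q}\le Cn^{3q/d}$. As $q\le1$, (C.1) yields
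$$\mathbb E\|\nu\|_1^{2q}\le Cn^{1+3q/d}.$$
The claim follows from $\frac1{2q}+\frac3{2d}=\frac{2d+9}{4d}$. ∎
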